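# Acceleration for functions that are convex outside a set of small volume

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ have an $L$-Lipschitz gradient on $\mathbb R^n$ and initial optimality gap at most $\Delta$. Suppose its Hessian is positive semidefinite outside an unknown set whose volume is at most that of a ball of radius $r$. Put $X=L\Delta/\varepsilon^2\ge2$ and $\rho=Lr/\varepsilon$. A randomized estimate sequence algorithm, given only $L$ and $\varepsilon$, is shown to reach gradient norm $\varepsilon$ in $O(\min\{X,\sqrt X+\rho^2\ln^3(2+\rho)\})$ expected gradient evaluations when $n\ge1+\ln(2+\rho)$. Three lower bounds are proved in sufficiently high dimension. First, this estimate is optimal up to its logarithmic factor. Second, every deterministic method needs $\Omega(X/\ln^2X)$ evaluations once $\rho$ exceeds a constant multiple of $\ln X$, although $O(\sqrt X)$ randomized evaluations suffice at that threshold. Third, if $f$ is only assumed to be uniformly within $O(\varepsilon^2L^{-1}\ln^2X)$ of a convex function, even randomized methods need $\Omega(X/\ln^2X)$ evaluations.

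**Keywords** Gradient methods · Unconstrained optimization · Estimate sequence · Optimal convergence rate · Randomized smoothing · Oracle complexity

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where the gradient $g$ of $f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta$. We seek an $\varepsilon$-stationary point, that is, a point with $\|g(x)\|\le\varepsilon$. Write $X=L\Delta/\varepsilon^2$. In high dimension, the number of gradients required is of order $\sqrt X$ for convex $f$ [6, 14] and of order $X$ for general $f$ [5].

The nonmonotone approximate sequence algorithm (NASA) of Zhang [24] and the method of Ghadimi and Lan [10] serve both cases with one algorithm. They converge on general functions and have the optimal rate in function value on convex ones. A stated motivation of [24] is that an objective may be convex on only part of its domain. However, the accelerated rate is proved there only under convexity on all of $\mathbb R^n$. This leaves open how large the region of nonconvexity can be before acceleration is lost.

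Later work obtains acceleration from other hypotheses, such as a small bound on the negative curvature, a Lipschitz Hessian [4], quasar-convexity [13], or an aiming condition on the gradient [12]. None of these follows from convexity outside a small set, on which the curvature may reach $-L$ and there may be many local minimizers. Global minimization is exponentially hard in the dimension even for functions that are strongly convex outside a ball [17]. Uniformly small perturbations of convex functions have been studied with function value oracles [3, 22]. For stationary points of functions that are convex outside an unknown set of small volume, we know of no earlier dimension-free bound better than $O(X)$.

We assume that the exceptional set has at most the volume of a ball of radius $r$, and put $\rho=Lr/\varepsilon$. Its shape and position are arbitrary. It may be unbounded, or consist of $2^n$ scattered balls of radius $r/2$. We show that in sufficiently high dimension the randomized complexity is, up to a factor $\ln^3(2+\rho)$ in the last term,

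$$\min\left\{\frac{L\Delta}{\varepsilon^2},\ \frac{\sqrt{L\Delta}}{\varepsilon}+\frac{L^2r^2}{\varepsilon^2}\right\}.\tag{1.2}$$

Thus the cost of nonconvexity is additive, and the optimal convex complexity survives until $\rho$ is about $X^{1/4}$.

Deterministic methods behave very differently. They can keep the convex complexity when $\rho\le c/\ln X$. In high dimension they need $\Omega(X/\ln^2X)$ evaluations when $\rho\ge C\ln X$. Hence no deterministic choice of search directions or restart tests in NASA can achieve (1.2). Advantages of randomization are known in fixed dimension [7, 25] and for nonsmooth functions [15]. Here a nearly quadratic gap occurs for smooth functions in high dimension, between two classes on which randomization does not help.

The algorithm is assembled from known components: Gaussian smoothing [21], Nesterov's estimate sequence iteration [20], and recursive regularization [1, 9]. The cubed logarithm already appears in [9] for stochastic convex problems, and the idea that smoothing can convexify a function underlies graduated optimization [18]. The new points in the upper bound are that volume controls the loss of convexity along every line, that this loss does not accumulate under acceleration, and that a short final phase gives stationarity for $f$ itself. The deterministic lower bound rests on a new hard function that stays uniformly close to a convex one.

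Section 2 presents the algorithm and Sect. 3 bounds its complexity. Section 4 contains the lower bounds, and Sect. 5 lists the remaining gaps.

Throughout, $\|\cdot\|$ is the Euclidean norm, and a function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. The letters $c$ and $C$ denote positive absolute constants whose values may change. We always assume $X\ge2$.

## 2 Algorithm description

Replacing $f$ by $x\mapsto(L/\varepsilon^2)f(x_0+\varepsilon x/L)$, we may assume

$$L=\varepsilon=1,\qquad x_0=0,\qquad\Delta=X,\qquad r=\rho.\tag{2.1}$$

The algorithm and the proofs use this normalization. The following weakening of convexity is enough for an estimate sequence argument.

**Definition 2.1** A continuously differentiable function $F$ has *defect at most* $\kappa$ if

$$(\nabla F(y)-\nabla F(x))^T(y-x)\ge-\kappa\|y-x\|\qquad\text{for all }x,y.$$

Integration along the segment from $x$ to $y$ then gives

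$$F(y)\ge F(x)+\nabla F(x)^T(y-x)-\kappa\|y-x\|.\tag{2.2}$$

The algorithm works in rounds of doubling length. Each round applies an accelerated method to a smoothed objective, which has small defect, and then returns to the unsmoothed one.

**Algorithm 2.1** RANDOMIZED ESTIMATE SEQUENCE ALGORITHM (RESA)

**Step 0: Initialization.** Set $m=1$. Whenever a value of $g$ computed below has norm at most $1$, stop and return the point of evaluation.

**Step 1: Safeguard.** Starting from $0$, take $2^m$ steps $x\leftarrow x-g(x)$.

**Step 2: Accelerated phase.** Set $w=(2^m/m^3)^{1/2}$, $\bar x_0=0$ and $Q_0\equiv0$. For $j=1,\dots,m$, put

$$H_j=4^m2^{-j},\qquad\eta_j=2^{-8}\Big(2^{-j/4}+\frac1m\Big),\qquad\nu_j=\frac{\eta_j^2}{H_j},$$

$$\alpha_j=\min\Big\{\sqrt{\frac{\nu_j}2},\ \frac{\eta_j^2}{4w^2}\Big\},\qquad Q_j(x)=Q_{j-1}(x)+\nu_j\|x-\bar x_{j-1}\|^2.$$

Starting from $x=v=\bar x_{j-1}$, repeat the following update $\lceil2/\alpha_j\rceil$ times, each time with an independent $\xi\sim N(0,I/n)$:

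$$\begin{aligned}y&=\frac{x+\alpha_jv}{1+\alpha_j},&G&=g(y+w\xi)+\nabla Q_j(y),\\x&\leftarrow y-\frac{\alpha_j^2}{\nu_j}G,\qquad&v&\leftarrow(1-\alpha_j)v+\alpha_jy-\frac{\alpha_j}{\nu_j}G.\end{aligned}\tag{2.3}$$

Let $\bar x_j$ be the final $x$.

**Step 3: Local phase.** Starting from $\bar x_m$, take $2^{m+9}$ steps $z\leftarrow z-\frac12(g(z)+\nabla Q_m(z))$.

**Step 4: Restart.** Increase $m$ by one and go to Step 1.

We record three properties of RESA.

(I) We have $\sum_j\eta_j\le1/32$ and $\nu_j\le\eta_j$. Hence every $Q_j$ is $1$-smooth, $0<\alpha_j<1$, and $\alpha_j^2/\nu_j\le1/2$.

(II) Round $m$ uses at most $C2^m$ gradients, because

$$\frac1{\alpha_j}\le\frac{\sqrt{2H_j}}{\eta_j}+\frac{4w^2}{\eta_j^2}\le C2^m\Big(2^{-j/4}+\frac1m\Big).$$

(III) The method is nonmonotone and uses neither function values nor $\Delta$ nor $r$. Since $\nabla^2Q_j$ is a multiple of the identity, only a fixed number of vectors is stored.

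The *noise-free version* of RESA takes $w=0$ and $\alpha_j=\sqrt{\nu_j/2}$. It is deterministic and also satisfies (I)–(III).

## 3 Global convergence

The analysis uses the following hypotheses.

**Assumption 1** $f$ is $L$-smooth on $\mathbb R^n$.

**Assumption 2** $f(x_0)-\inf f\le\Delta$.

Under Assumption 1, the Hessian exists almost everywhere by Rademacher's theorem. Let $S$ be the set of points where it exists and has a negative eigenvalue.

**Assumption 3** $n\ge2$, and the Lebesgue measure of $S$ is at most that of a ball of radius $r$.

For $w\ge0$, let $f_w(x)=\mathbb Ef(x+w\xi)$ with $\xi\sim N(0,I/n)$. Under Assumption 1 and (2.1), $f_w$ is $1$-smooth and $\nabla f_w(x)=\mathbb Eg(x+w\xi)$. Since $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2=1$, we also have

$$|f_w-f|\le\frac{w^2}2,\qquad\|\nabla f_w-g\|\le w,\qquad\mathbb E\|g(x+w\xi)-\nabla f_w(x)\|^2\le w^2.\tag{3.1}$$

The first lemma converts volume into defect.

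**Lemma 3.1** Suppose Assumptions 1 and 3 hold. For $w>0$, the defect of $f_w$ is at most $\rho(2\rho/w)^{n-1}$.

*Proof* Let $\varphi$ be the density of $w\xi$. Since $g$ is Lipschitz, $\nabla^2f_w$ is the convolution of $\nabla^2f$ with $\varphi$. Thus, for a unit vector $u$,

$$u^T\nabla^2f_w(x)u\ge-\int_S\varphi(z-x)\,dz.$$

The integral of $\varphi$ over any line is at most $(n/(2\pi w^2))^{(n-1)/2}$. Integrating in the direction $u$ and exchanging the integrals, we obtain for all $t\ge0$

$$(\nabla f_w(x+tu)-\nabla f_w(x))^Tu\ge-\operatorname{vol}(S)\Big(\frac n{2\pi w^2}\Big)^{(n-1)/2}.$$

Stirling's inequality gives $\operatorname{vol}(S)\le(\pi n)^{-1/2}(2\pi e/n)^{n/2}\rho^n$. The defect is therefore at most $(\sqrt{2e}/n)\,\rho\,(\sqrt e\,\rho/w)^{n-1}$. Finally, $(\sqrt{2e}/n)(\sqrt e/2)^{n-1}<1$ for $n\ge2$. ∎

Fix a round and, for the analysis, let it run to its end without stopping. Put

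$$\Phi_j=f_w+Q_j,\qquad\Phi_j^*=\inf\Phi_j,\qquad E_j=\Phi_j(\bar x_j)-\Phi_j^*.$$

The next lemma shows that the error due to the defect does not grow with the number of iterations.

**Lemma 3.2** Suppose Assumptions 1–2 hold and $f_w$ has defect at most $\kappa$. Then, for $1\le j\le m$,

$$\mathbb EE_j\le\frac14\mathbb EE_{j-1}+\frac{\alpha_jw^2+\kappa^2}{\nu_j}.\tag{3.2}$$

*Proof* Condition on the earlier stages, omit the subscript $j$, and put $h=\alpha^2/\nu\le1/2$. The function $\Phi$ is coercive, so it has a minimizer $u$. Define

$$V=\Phi(x)-\Phi(u)+\frac\nu2\|v-u\|^2.$$

Initially $x=v=\bar x_{j-1}$, so $V\le\Phi_{j-1}(\bar x_{j-1})-\Phi_{j-1}(u)\le E_{j-1}$.

Consider one update (2.3), mark the new values by $+$, and take expectations over its $\xi$. Let $d=\nabla\Phi(y)=\mathbb EG$. Since $\Phi$ is $2$-smooth, (3.1) gives

$$\mathbb E\Phi(x^+)\le\Phi(y)-\frac h2\|d\|^2+\frac h2w^2.\tag{3.3}$$

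Expanding the square and using $\alpha(v-y)=y-x$, we get

$$\begin{aligned}\frac\nu2\mathbb E\|v^+-u\|^2\le{}&\frac\nu2\Big[(1-\alpha)\|v-u\|^2+\alpha\|y-u\|^2-\alpha(1-\alpha)\|v-y\|^2\Big]\\&+\alpha d^T(u-y)+(1-\alpha)d^T(x-y)+\frac h2(\|d\|^2+w^2).\end{aligned}\tag{3.4}$$

Because $Q_j$ is $2\nu$-strongly convex, $\Phi$ satisfies (2.2) with the additional term $\nu\|y-x\|^2$ on the right. Using $\kappa t\le\nu t^2/2+\kappa^2/(2\nu)$, we deduce

$$d^T(u-y)\le\Phi(u)-\Phi(y)-\frac\nu2\|u-y\|^2+\frac{\kappa^2}{2\nu}.$$

Since $\|x-y\|=\alpha\|v-y\|$, we likewise have

$$d^T(x-y)\le\Phi(x)-\Phi(y)+\alpha\Big(\frac\nu2\|v-y\|^2+\frac{\kappa^2}{2\nu}\Big).$$

Substituting these two bounds in (3.4) and adding (3.3) yields

$$\mathbb EV^+\le(1-\alpha)V+\alpha\,\frac{\alpha w^2+\kappa^2}\nu.$$

Now iterate. We have $(1-\alpha)^{\lceil2/\alpha\rceil}\le1/4$, and $E_j$ is at most the final value of $V$. ∎

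We now pass from the smoothed function back to $f$.

**Lemma 3.3** Suppose Assumptions 1–2 hold, $4^m\ge2X$, and $f_w$ has defect at most $2^{-9}/m$. In either version of RESA, one of the points $z$ at which Step 3 evaluates $g$ can be selected so that $\mathbb E\|g(z)\|\le1/4$.

*Proof* By (3.1), $E_0\le X+w^2\le H_0$. Our parameters satisfy $\alpha_jw^2+\kappa^2\le\eta_j^2/2$ with $\kappa=2^{-9}/m$. Hence (3.2) and induction give $\mathbb EE_j\le H_j$ for all $j$.

Step 3 is gradient descent on the $2$-smooth function $\Psi=f+Q_m$. Each step reduces $\Psi$ by at least $\|\nabla\Psi\|^2/4$, and the initial gap is at most $E_m+w^2$. Select the evaluated point $z$ with the smallest $\|\nabla\Psi\|$. Since $w^2\le2^m=H_m$,

$$\mathbb E\|\nabla\Psi(z)\|^2\le\frac{8H_m}{2^{m+9}}=\frac1{64}.\tag{3.5}$$

It remains to bound $\nabla Q_m(z)$. From $\Psi(z)\le\Psi(\bar x_m)$ and (3.1), we have $\Phi_m(z)\le\Phi_m^*+E_m+w^2$. Also $\Phi_i^*\le\Phi_i(\bar x_{i-1})=\Phi_{i-1}^*+E_{i-1}$ for each $i$. Therefore

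$$\nu_j\|z-\bar x_{j-1}\|^2\le\Phi_m(z)-\Phi_{j-1}^*\le\sum_{i=j-1}^mE_i+w^2.$$

The expectation of the right side is at most $2H_{j-1}=4H_j$. By Jensen's inequality and (I),

$$\mathbb E\|\nabla Q_m(z)\|\le\sum_j2\sqrt{4\nu_jH_j}=4\sum_j\eta_j\le\frac18.$$

Together with (3.5) and $g=\nabla\Psi-\nabla Q_m$, this proves the lemma. ∎

These lemmas give the upper bound.

**Theorem 3.4** Under Assumptions 1–2, RESA always returns an $\varepsilon$-stationary point within $CX$ gradient evaluations. If Assumption 3 also holds, the expected number of evaluations is at most

$$C\Big(\sqrt X+\rho^{2+p}\ln^{3+p}(2+\rho)\Big),\qquad p=\frac2{n-1}.\tag{3.6}$$

If in addition $n\ge1+\ln(2+\rho)$, it is at most $C(\sqrt X+\rho^2\ln^3(2+\rho))$.

*Proof* Until the algorithm stops, each step in Step 1 reduces $f$ by more than $1/2$. So it stops no later than the first round with $2^m\ge2X+1$. The first claim follows from (II).

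Let $A=2^{20}\rho^{2+p}$. By Lemma 3.1, the defect condition of Lemma 3.3 holds if $w^2\ge4\rho^2(2^9m\rho)^p$. Since $p\le2$, it is enough that

$$2^m\ge Am^{3+p}.\tag{3.7}$$

Let $m_0$ be the least integer for which $2^{m_0}$ exceeds (3.6), with $C$ sufficiently large. For $m\ge m_0$ we have $4^m\ge2X$ and $2^m\ge m^{10}$. If $2^m\ge A^2$, then (3.7) follows. Otherwise $m\le2\log_2A\le C\ln(2+\rho)$, and (3.7) follows from the choice of $m_0$.

By Lemma 3.3 and Markov's inequality, each round $m\ge m_0$ fails to stop with probability at most $1/4$. The rounds are independent. The expected cost is thus at most

$$C\sum_{m<m_0}2^m+C\sum_{m\ge m_0}2^m4^{m_0-m}\le C2^{m_0}.$$

For the last claim, note that $(\rho\ln(2+\rho))^p\le(2+\rho)^{2p}\le e^4$ when $n-1\ge\ln(2+\rho)$. ∎

For very small departures from convexity, no randomness is needed.

**Corollary 3.5** Suppose Assumptions 1–2 hold. The noise-free version of RESA stops within $C\sqrt X$ evaluations in each of the following cases:

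(a) Assumption 3 holds with $r=c\,\varepsilon/(L\ln X)$;

(b) $f$ is uniformly within $c\,\varepsilon^2/(L\ln^2X)$ of a convex function.

*Proof* In case (a), $f_{2\rho}$ has defect at most $\rho$ by Lemma 3.1. By (3.1), $f$ has defect at most $5\rho$.

In case (b), let $\delta=c/\ln^2X$ and $a=2\sqrt\delta$, and let $\phi$ be the restriction of $f$ to a line with unit speed. Difference quotients of a convex function are monotone. So, for $t\ge0$,

$$\phi'(0)\le\frac{\phi(0)-\phi(-a)}a+\frac a2\le\frac{\phi(t+a)-\phi(t)}a+\frac{4\delta}a+\frac a2\le\phi'(t)+4\sqrt\delta.$$

Thus $f$ has defect at most $4\sqrt\delta$.

In both cases, for small $c$, Lemma 3.3 applies with $w=0$ to the least $m$ with $4^m\ge2X$. ∎

## 4 Lower complexity bounds

We now show how little room there is to improve Theorem 3.4 and Corollary 3.5 in high dimension. An algorithm may query arbitrary points and receives $f$ and $g$ at each. Its output counts as a query. It *fails in $N$ queries* if none of its first $N$ query points is $\varepsilon$-stationary.

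It is convenient to build functions that are $\ell$-smooth and hard at some tolerance $\gamma$. The rescaling

$$f\mapsto(\ell/\gamma^2)f(\gamma\,\cdot/\ell)\tag{4.1}$$

then restores $L=\varepsilon=1$. It multiplies values by $\ell/\gamma^2$ and lengths by $\ell/\gamma$. We also fix a $C^\infty$ function $s$ with $s=0$ on $(-\infty,1/2]$, $s=1$ on $[1,\infty)$, and $0\le s'\le3$.

Given positive integers $N,M$ and a number $\theta>0$, put $T=NM$ and

$$\Omega_k=\{z\in\mathbb R^T:\ |z_i|<\theta\text{ for all }i>(k-1)M\},\qquad1\le k\le N.$$

Call $P:\mathbb R^T\to\mathbb R$ a *chain* if $P(z)=P(z_1,\dots,z_{kM},0,\dots,0)$ on $\Omega_k$ for each $k$. Below, $U$ is an $n\times T$ matrix with orthonormal columns $u_i$. The first lemma is a form of the random rotation argument of [5, 23].

**Lemma 4.1** Let $P$ be a chain and let $f_U(x)=\Gamma(P(U^Tx),\|x\|)$ be differentiable, with $\Gamma$ fixed. Suppose there are $R,\gamma>0$, independent of $n$ and $U$, such that

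(i) $\Gamma(P(z),t)$ does not depend on $z$ when $t>R$ and $\|z\|\le t$;

(ii) $\|\nabla f_U(x)\|>\gamma$ whenever $\|x\|>R$ or $U^Tx\in\Omega_N$.

Then, for all large $n$ and every randomized algorithm, there is a $U$ for which, with probability at least $1/2$, the first $N$ queries all have $\|\nabla f_U\|>\gamma$.

*Proof* Draw $U$ uniformly. Simulate the algorithm, answering query $k$ with the function obtained from $f_U$ by replacing $u_i$ with zero for $i>kM$. The $k$-th simulated query $x_k$ depends only on the random seed and $u_1,\dots,u_{(k-1)M}$. Given these, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. Hence, for $i>(k-1)M$,

$$\Pr\big(\|x_k\|\le R,\ |u_i^Tx_k|\ge\theta\big)\le\frac{R^2}{\theta^2(n-T)}.$$

If $n\ge T+2NTR^2/\theta^2$, then with probability at least $1/2$ none of these events occurs. In that case each $x_k$ satisfies $\|x_k\|>R$ or $U^Tx_k\in\Omega_k\subseteq\Omega_N$. The simulated function agrees with $f_U$ near such a point, so the simulated and true runs coincide, and (ii) applies. Averaging gives a fixed $U$. ∎

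The next construction enforces (i) without destroying convexity. Let $\psi(t)$ equal $0$ for $t\le-1$, $(t+1)^2/4$ for $|t|\le1$, and $t$ for $t\ge1$. Given $D,K>0$ and $0<\gamma\le K$, set $R_0=\max\{2K,6D/\gamma\}$, $A=2KR_0+D+K^2$, and

$$\Gamma(a,t)=a+K^2\psi\Big(\frac{2Kt-A-a}{K^2}\Big).\tag{4.2}$$

This function is convex, nondecreasing in both arguments, and $1$-Lipschitz in $a$.

**Lemma 4.2** Let $P$ be $\ell$-smooth, with $P(0)\le0$ and

$$P(z)\ge-D,\qquad\|\nabla P(z)\|\le K,\qquad\nabla P(z)^Tz\ge-D\qquad\text{for all }z.$$

With $\Gamma$ as in (4.2), the function $f_U$ is $(\ell+6)$-smooth, $\|\nabla f_U\|\le2K$, and $f_U(0)-\inf f_U\le D$. It is convex if $P$ is. If $\|\nabla P\|\ge\gamma$ on $\Omega_N$, then (i) and (ii) of Lemma 4.1 hold with tolerance $\gamma/4$.

*Proof* We have $f_U(x)\ge P(U^Tx)$, with equality for $\|x\|\le R_0$. This gives the bound on the gap. Convexity follows from the properties of $\Gamma$. If $\omega\in[0,1]$ denotes the value of $\psi'$ in (4.2), then

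$$\nabla f_U=(1-\omega)U\nabla P+2K\omega\,x/\|x\|.\tag{4.3}$$

This has norm at most $2K$. Since $\psi''\le1/2$, its derivative has norm at most $\ell+2K/R_0+9/2\le\ell+6$ almost everywhere.

Let $R=(A+K^2)/K$. Since $P(z)\le K\|z\|$, we have $\Gamma(P(z),t)=2Kt-A$ for $t>R$ and $\|z\|\le t$. This gives (i), and (ii) for $\|x\|>R$.

Now let $U^Tx\in\Omega_N$. If $\omega=0$, then $\|\nabla f_U\|\ge\gamma$. Otherwise $\|x\|\ge R_0$, and multiplying (4.3) by $x/\|x\|$ gives $2K\omega\le\|\nabla f_U\|+\gamma/6$. Hence

$$\gamma\le\|\nabla P\|\le\|\nabla f_U\|+3K\omega\le\tfrac52\|\nabla f_U\|+\gamma/4,$$

so $\|\nabla f_U\|>\gamma/4$. ∎

We first show that both terms of (1.2) are needed. The two instances adapt those of [11, 19] and [5], respectively.

**Theorem 4.3** Let $1\le N\le c(\sqrt X+\min\{X,\rho^2\})$. For all sufficiently large $n$, every randomized algorithm fails in $N$ queries, with probability at least $1/2$, on some function satisfying Assumptions 1–3.

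*Proof* Take $M=1$, so that $T=N$. One of the following cases occurs.

*Case 1: $N\le2c\sqrt X$.* Let $K=\theta=\sqrt T$ and

$$b_k(z)=\max_{i\le k}(Kz_i-4Ti),\qquad b=\max\{b_T,-4T(T+1)\}.$$

Let $P(z)=\min_y\{b(y)+\|y-z\|^2/2\}$ be the Moreau envelope of $b$. It is convex, $1$-smooth and $K$-Lipschitz, with $P(0)\le0$ and $P\ge-8T^2$. By convexity, $\nabla P(z)^Tz\ge P(z)-P(0)\ge-8T^2$.

The minimizers defining the envelopes of $b$ and $b_k$ at $z$ lie within distance $K$ of $z$. If $z\in\Omega_k$, every $y$ in that ball has $|y_i|<2K$ for $i\ge k$, and so $b(y)=b_k(y)$. Thus $P$ equals the envelope of $b_k$ on $\Omega_k$, and $P$ is a chain. On $\Omega_N$ its gradient is $K$ times a convex combination of coordinate vectors, so it has norm at least $K/\sqrt T=1$.

Lemmas 4.1 and 4.2 and the rescaling (4.1) give a hard convex function with gap at most $CN^2$. This is at most $X$ for small $c$.

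*Case 2: $N\le2c\min\{X,\rho^2\}$.* Let $h(t)=4\arctan t+2\pi$, and with $z_0=1$ put

$$P(z)=-\sum_{i=1}^Ts(z_{i-1})h(z_i).$$

This is a chain with $\theta=1/2$. It satisfies $-13T\le P\le0$ and $\|\nabla P\|\le42\sqrt T$. Its Hessian is tridiagonal with bounded entries, so $P$ is $C$-smooth. With $R=100\sqrt T$, define

$$f_U(x)=\tfrac12\|x\|^2+\big(1-s(\|x\|/R)\big)P(U^Tx).$$

The first and second derivatives of the cutoff are $O(1/R)$ and $O(1/R^2)$, so $f_U$ is $C$-smooth. Its gap is at most $13T$, and it equals $\|x\|^2/2$ for $\|x\|\ge R$.

If $\|x\|\ge R/2$, the radial derivative of $f_U$ is at least $\|x\|-42\sqrt T\ge1$, because $s'P\le0$. If $\|x\|<R/2$ and $z=U^Tx\in\Omega_N$, let $i$ be the first index with $z_i<1$. Then $s(z_{i-1})=1$, and

$$u_i^T\nabla f_U(x)\le z_i-\frac4{1+z_i^2}\le-1.$$

Lemma 4.1 applies with $\gamma=1/2$. After (4.1), the gap is at most $CN$ and $S$ lies in a ball of radius $C\sqrt N$. For small $c$, these are at most $X$ and $\rho$. ∎

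The second instance is far from convex. We now construct a chain whose distance from a convex function is bounded independently of its length. It uses the square root of the triangular matrix of ones, whose small row norms are also exploited in differential privacy [8]. A related smooth test on the trailing coordinates appears in [2].

**Lemma 4.4** Let $M=128$, $T=NM$, $\theta=T^{-1/2}$ and $\lambda=1+\ln T$. There are a chain $P$ and a convex function $B$ on $\mathbb R^T$ such that

$$|P-B|\le2\ \text{ on }\mathbb R^T,\qquad\|\nabla P\|\ge\frac1{4\lambda}\ \text{ on }\Omega_N.$$

Both satisfy the initial hypotheses of Lemma 4.2 with $\ell=C$, $K=13$ and $D=5T+29$.

*Proof* Let $\beta_i=4^{-i}\binom{2i}i$ be the Taylor coefficients of $(1-t)^{-1/2}$. Squaring the series gives $\sum_{i=0}^k\beta_i\beta_{k-i}=1$. Induction with $\beta_{i+1}/\beta_i=(2i+1)/(2i+2)$ gives $\beta_i^2\le1/(i+1)$. For $1\le j,k\le T$ define

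$$a_k=\lambda^{-1/2}\sum_{i=k}^T\beta_{i-k}e_i,\qquad d_j=\sum_{i=1}^j\beta_{j-i}e_i,$$

where $e_i$ are the coordinate vectors, and put $a_{T+1}=0$. Then

$$\|a_k\|\le1,\qquad\|d_j\|\le\sqrt\lambda,\qquad a_k^Td_j=\begin{cases}\lambda^{-1/2},&k\le j,\\0,&k>j.\end{cases}\tag{4.4}$$

Set

$$B(z)=\ln\sum_{k=1}^{T+1}\exp(-a_k^Tz-5k).$$

This function is convex, $1$-smooth and $1$-Lipschitz, with $B(0)\le0$ and $B\ge-5(T+1)$. Convexity gives $\nabla B(z)^Tz\ge-5(T+1)$.

Next put

$$\tau_i(z)=\sum_{l=i}^T\max\{|z_l|-\theta,0\}^2,\qquad s_i=s(\tau_i),$$

with the convention $s_i=1$ for $i\le0$. Define

$$\sigma_i=\frac1M\sum_{l=1}^Ms_{i-l},\qquad\Theta(z)=(\sigma_iz_i)_{i=1}^T,\qquad P=B\circ\Theta.$$

Clearly $P(0)\le0$ and $P\ge-D$.

*The chain property.* On $\Omega_k$, all $s_i$ depend only on the first $(k-1)M$ coordinates, and $s_i=0$ for $i>(k-1)M$. Thus $\sigma_i=0$ for $i>kM$, and $P$ is a chain.

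*Uniform bounds.* We have $\|\nabla\tau_i\|=2\sqrt{\tau_i}$, and $\tau_i$ is $2$-smooth. Hence the $s_i$ and $\sigma_i$ are $6$-Lipschitz and $C$-smooth.

Given $z$, let $J\in\{1,\dots,T+1\}$ be the first index with $\tau_J<1$, where $\tau_{T+1}=0$. Then

$$\|(z_J,\dots,z_T)\|\le\sqrt{\tau_J}+\theta\sqrt T\le2.\tag{4.5}$$

For $i<J$ we have $s_i=1$, and the first two derivatives of $s_i$ vanish at $z$. The same holds for $\sigma_i$ with $i\le J$. It follows that $\|\Theta(z)-z\|\le2$, so $|P-B|\le2$.

The derivative of $\Theta$ in a direction $d$ has components

$$(\Theta'(z)d)_i=\sigma_i\,e_i^Td+z_i\nabla\sigma_i^Td.\tag{4.6}$$

The second term occurs only for $i>J$. Thus (4.5) gives $\|\Theta'\|\le13$ and $\|\nabla P\|\le13$. Differentiating (4.6) in a direction $\tilde d$ gives, almost everywhere,

$$(e_i^Td)\nabla\sigma_i^T\tilde d+(e_i^T\tilde d)\nabla\sigma_i^Td+z_i\,d^T\nabla^2\sigma_i\,\tilde d.$$

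The last term again occurs only for $i>J$, so this vector has norm at most $C\|d\|\|\tilde d\|$. Since $\Theta'$ is locally Lipschitz, it is $C$-Lipschitz. Therefore $P$ is $C$-smooth.

Every $\nabla\sigma_i$ is supported on coordinates $J,\dots,T$, so $|\nabla\sigma_i^Tz|\le12$. By (4.5) and (4.6), $\|\Theta'(z)z-\Theta(z)\|\le24$. Hence $\nabla P(z)^Tz\ge-5(T+1)-24=-D$.

*The gradient bound.* Let $z\in\Omega_N$, so that $J\le T$. We differentiate in the direction $d_J$, which is supported on coordinates $1,\dots,J$. For $i>J$, the function $s_i$ does not depend on these coordinates. For $i<J$, its gradient vanishes at $z$. So only $s_J$ can have a nonzero directional derivative, and (4.6) becomes

$$\Theta'(z)d_J=d_J+q,\qquad q=\frac1M\frac{\partial s_J}{\partial z_J}\sum_{J<i\le\min\{J+M,T\}}z_ie_i.$$

Here $\|q\|\le12/M$. Any $M$ coordinates of $a_k$ have squared norm at most $(1+\ln M)/\lambda$. Thus, for every $k$,

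$$|a_k^Tq|\le\frac{12\sqrt{1+\ln M}}{M\sqrt\lambda}\le\frac1{4\sqrt\lambda}.\tag{4.7}$$

Write $\nabla B(\Theta(z))=-\sum_k\pi_ka_k$, where the $\pi_k$ sum to one and are proportional to $\exp(-a_k^T\Theta(z)-5k)$. By (4.5), $|a_k^T\Theta(z)|\le2$ for $k\ge J$. Hence $\pi_k\le e^{4-5(k-J)}\pi_J$ for $k>J$. Summing gives $\sum_{k>J}\pi_k\le\pi_J$, so $\sum_{k\le J}\pi_k\ge1/2$. Now (4.4) and (4.7) yield

$$\nabla P(z)^Td_J\le-\frac1{2\sqrt\lambda}+\frac1{4\sqrt\lambda}.$$

Since $\|d_J\|\le\sqrt\lambda$, we conclude that $\|\nabla P(z)\|\ge1/(4\lambda)$. ∎

Against a deterministic method, the difference between $P$ and $B$ is needed only near the query points. This leads to the following theorem.

**Theorem 4.5** Let $1\le N\le cX/\ln^2X$. The following statements hold for all sufficiently large $n$.

(a) Every randomized algorithm fails in $N$ queries, with probability at least $1/2$, on some function that satisfies Assumptions 1–2 and is uniformly within $C(\varepsilon^2/L)\ln^2X$ of a convex function.

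(b) Every deterministic algorithm fails in $N$ queries on some function that satisfies Assumptions 1–3 with $r=C(\varepsilon/L)\ln X$. This function coincides with a convex function outside $N$ balls of radius $r/2$.

*Proof* Apply (4.2) to both functions of Lemma 4.4, with $\gamma=1/(4\lambda)$, and write

$$f^1(x)=\Gamma(P(U^Tx),\|x\|),\qquad f^0(x)=\Gamma(B(U^Tx),\|x\|).$$

By Lemma 4.2, both are $C$-smooth, with gradients of norm at most $26$ and gaps at most $CN$. Moreover, $f^0$ is convex and $|f^1-f^0|\le2$. Lemma 4.1 supplies a $U$ for which the algorithm fails on $f^1$ at tolerance $1/(16\lambda)$, with probability at least $1/2$.

The rescaling (4.1) multiplies values by at most $C\lambda^2$ and lengths by at most $C\lambda$. For small $c$ we have $N\le X$, so $\lambda\le C\ln X$, and the rescaled gap is at most $C\lambda^2N\le X$. This proves (a).

For (b), work before rescaling. The deterministic algorithm fails surely on $f^1$. Let $\zeta(x)$ be the distance from $x$ to the set of its first $N$ queries. Following the regularization of Lasry and Lions [16], put

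$$W(x)=\sup_y\{\zeta(y)^2-2\|x-y\|^2\}.$$

Since $\zeta$ is $1$-Lipschitz, $\zeta^2\le W\le2\zeta^2$. The function $W+2\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Also

$$W(x)-2\|x\|^2=\sup_y\big\{\zeta(y)^2-\|y\|^2-\|y-2x\|^2\big\}.$$

The expression in braces is jointly concave, because $\zeta(y)^2-\|y\|^2$ is a minimum of affine functions. So $W-2\|\cdot\|^2$ is concave. Thus $W$ is $4$-smooth, and its nonnegativity gives $\|\nabla W\|^2\le8W$. It follows that $s(W)$ is $C$-Lipschitz and $C$-smooth.

Define

$$f=f^0+(1-s(W))(f^1-f^0).$$

By the product rule, $f$ is $C$-smooth, and its gap is at most $CN$. Where $\zeta\le1/2$ we have $f=f^1$. The algorithm therefore makes the same $N$ queries on $f$, receives the same answers, and fails.

Where $\zeta\ge1$ we have $f=f^0$. So $S$ is covered by $N$ closed unit balls. Since $2^n\ge N$, their total volume is at most that of a ball of radius $2$. Rescaling as in (a) completes the proof. ∎

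For $\rho=C\ln X$, Theorem 3.4 gives the expected cost $O(\sqrt X)$. Thus on the class in Theorem 4.5(b), randomization improves the complexity by a factor of order at least $\sqrt X/\ln^2X$. Corollary 3.5 shows that the thresholds in both parts of Theorem 4.5 are correct up to powers of $\ln X$.

## 5 Conclusion

We have determined, up to logarithmic factors and in sufficiently high dimension, how much nonconvexity acceleration can tolerate when nonconvexity is measured by volume. A randomized method pays the convex cost $\sqrt{L\Delta}/\varepsilon$ plus the cost $L^2r^2/\varepsilon^2$ of a single ball with the same volume as the nonconvex set. A deterministic method loses almost all acceleration once $r$ is slightly larger than $\varepsilon/L$. If only uniform closeness to a convex function is assumed, every method loses almost all acceleration at a distance slightly larger than $\varepsilon^2/L$.

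We have not removed the factor $\ln^3(2+\rho)$, and we do not know whether the exponent in (3.6) is sharp in small dimensions. RESA requires a bound on $L$, whereas NASA does not, and we have not tested it numerically.
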